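\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\pr}{pr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Exact Contraction Exponents for Gaussian Process Projections at a Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian process can be adapted to monotone regression by projecting either its prior or its posterior onto the monotone functions. We determine how fast these two procedures of Lin and Dunson learn a function with a jump. The setting is the squared exponential process with Gamma rescaling, uniform random design on $[0,1]^p$, Gaussian errors of known variance and Hellinger loss. Jumps are oblique to the axes when $p\ge2$, and rates are exact up to logarithmic factors. Projecting the posterior gives the rate $n^{-1/(2p+2)}$ at every bounded monotone function with such a jump. Projecting the prior gives the faster rates $n^{-3/10}$, $n^{-3/14}$ and $n^{-1/6}$ for $p=1,2,3$ at piecewise Lipschitz functions with $C^2$ jump surfaces. At step functions with analytic jump surfaces the rate stays at $n^{-1/6}$ in all higher dimensions. No other fixed prior on the length scale improves these exponents in posterior mean squared error. For $\alpha$-H\"older monotone curves with $0<\alpha<1$, the worst-case rate of both procedures is $n^{-(1+\alpha)/(4+2\alpha)}$.
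\end{abstract}

\maketitle

\section{Introduction}

Monotone response curves and surfaces often contain thresholds, at which the response rises abruptly. Lin \& Dunson (2014) proposed two ways of estimating a monotone function with a Gaussian process. One uses the least squares projection of the process onto the monotone functions as a prior. The other fits the unconstrained process and projects the posterior draws. For the rescaled squared exponential process and an $\alpha$-H\"older curve, they bounded the contraction rate of both by $n^{-\alpha/(2\alpha+1)}$ times a power of $\log n$. For the projected prior it is enough that the curve be the projection of some $\alpha$-H\"older function. A curve with a jump has no continuous pre-image, so it lies outside this theory, although a step function is among their simulation examples.

On the frequentist side, jumps cause no difficulty. Isotonic least squares attains the minimax rate $n^{-1/3}$ over bounded monotone curves (Zhang, 2002) and a nearly parametric rate at step functions (Chatterjee et al., 2015). Han et al. (2019) treat several dimensions.

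On the Bayesian side, Astfalck et al. (2026) show in general that a projected posterior inherits upper bounds from the unconstrained one. Chakraborty \& Ghosal (2021) and Wang \& Ghosal (2023) obtain $L^1$ rates by projecting histogram posteriors. Projected priors have been developed by Xu et al. (2024) and Duan et al. (2026). Lower bounds for unconstrained Gaussian priors were proved by Castillo (2008), Giordano et al. (2022) and Agapiou \& Wang (2024). They do not carry over to projections, since a projection can move a path much closer to the truth. To our knowledge, no lower bound beyond the minimax one has been published for either Gaussian process procedure.

This leaves two questions: (1) How much can the projection gain over the unconstrained process at a jump? (2) How far can the H\"older rates be improved? We answer them up to logarithmic factors, for uniform random design, known error variance and Hellinger loss. A jump has smoothness $1/2$ in $L^2$, which suggests the rate $n^{-1/4}$ for curves. We show that the projected posterior has exactly this rate. The projected prior has exactly the rate $n^{-3/10}$ at every piecewise Lipschitz curve with a jump, as though the smoothness were $3/4$. For surfaces with smooth oblique jumps the same gain occurs in dimensions two and three. From dimension three on, the rate at step functions with analytic oblique jumps no longer depends on the dimension. Finally, for curves with $0<\alpha<1$ the exponent $\alpha/(2\alpha+1)$ can be raised to $(1+\alpha)/(4+2\alpha)$, and Cantor functions show that it can be raised no further.

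\section{Monotone projections near a jump}

Let $\M$ be the closed convex cone of functions in $L^2[0,1]^p$ that are nondecreasing in each coordinate, and let
\begin{equation}
P_w=\argmin_{F\in\M}\|w-F\|_2 .
\end{equation}
We use the version of $P_w$ that is monotone and lower semicontinuous on the open cube. Norms and inner products refer to $[0,1]^p$ unless another domain is shown. The following properties are classical (Robertson et al., 1988).
\begin{itemize}
\item[(1)] $\langle w-P_w,F-P_w\rangle\le0$ for all $F\in\M$, and $\|P_w\|_2=\sup\{\langle w,F\rangle:F\in\M,\ \|F\|_2\le1\}$.
\item[(2)] The map $w\mapsto P_w$ increases neither $L^2$ distances nor supremum distances.
\item[(3)] If $p=1$, then $P_w$ is the slope of the greatest convex minorant of $x\mapsto\int_0^xw$.
\end{itemize}
We measure errors by the metric
\[
d(F,G)=\Big[\int_{[0,1]^p}\min\{1,(F-G)^2\}\,dx\Big]^{1/2}\le\|F-G\|_2 .
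\]

A function $F_0\in\M$ has an \emph{oblique jump} if there are an open box $N\subset(0,1)^p$, numbers $b_-<b_+$ and a $C^1$ function $t$ on $N$ with the following properties: $t$ has a zero, all its partial derivatives are positive, and
\[
F_0\le b_-\ \text{ on }\{t<0\},\qquad F_0\ge b_+\ \text{ on }\{t>0\}.
\]
For $p=1$ this just says that $F_0$ is discontinuous at an interior point.

Write $x=(x_1,x')$. We call $F_0\in\M$ a \emph{regular jump function} if
\begin{equation}\label{eq-regular}
F_0(x)=f(x)+\sum_{j=1}^Jc_j(x')\,1\{x_1>\gamma_j(x')\},\qquad J\ge1,
\end{equation}
where $f$ and $c_j>0$ are Lipschitz, the $\gamma_j$ are $C^2$ near $[0,1]^{p-1}$ with negative partial derivatives, and $0<\gamma_1<\dots<\gamma_J<1$. It is a \emph{staircase} if moreover $f$ and the $c_j$ are constant and the $\gamma_j$ are real analytic near $[0,1]^{p-1}$. Every regular jump function has an oblique jump. For $p=1$ the $c_j$ and $\gamma_j$ are numbers, and \eqref{eq-regular} describes all piecewise Lipschitz monotone curves with at least one interior jump.

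Our examples rest on a form of the duality of Barlow \& Brunk (1972). It identifies perturbations that may be large but are almost removed by the projection.

\begin{lemma}\label{lem-dual}
Let $F_0\in\M$ be bounded. Let $D\ge0$ be Lipschitz on $[0,1]^p$ and zero when $x_1\in\{0,1\}$. Then
\[
\|P_{F_0+\partial_1D}-F_0\|_2^2\le\int\!\!\int D(x_1,x')\,F_0(dx_1,x')\,dx' .
\]
\end{lemma}

A function on $\R^p$ has \emph{bandwidth} $a$ if its Fourier transform is supported in $\{|\lambda|\le a\}$. Smoothing a jump to bandwidth $a$ leaves an $L^2$ error of order $a^{-1/2}$. After projection one can do better, by adding a tall oscillation that crosses the jump steeply. The projection flattens the overshoots and keeps the steep part. Below, $c$ and $C$ denote positive constants that may depend on $F_0$, $p$, the prior and the error variance.

\begin{lemma}\label{lem-sharpen}
Let $F_0$ be a regular jump function.
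\begin{itemize}
\item[(1)] For every $a\ge1$ there is a real function $h$ of bandwidth $Ca$ with $\|h\|_{L^2(\R^p)}\le C$ and $\|P_h-F_0\|_2\le Ca^{-3/4}$.
\item[(2)] If $F_0$ is a staircase, then for every $M\ge2$ there is a real function $h$ of bandwidth $C(\log M)^2$ with $\|h\|_{L^2(\R^p)}\le CM$ and $\|P_h-F_0\|_2\le CM^{-1/2}$.
\end{itemize}
\end{lemma}

Conversely, a path whose projection is close to $F_0$ must itself be steep along much of the jump. Write $\osc_Rw=\sup_Rw-\inf_Rw$.

\begin{lemma}\label{lem-steep}
Let $F_0\in\M$ have an oblique jump. There are $C_0,c_0,\Lambda>0$ such that the following holds for all small $\epsilon$, with $\delta=C_0\epsilon^2$. There are cubes $R_l=z_l+[-\Lambda\delta,\Lambda\delta]^p\subset(0,1)^p$, $1\le l\le L$, with $L\ge c\delta^{1-p}$ and with the $z_l'$ distinct points of a lattice of mesh $3\Lambda\delta$, such that every continuous $w$ with $d(P_w,F_0)\le\epsilon$ satisfies
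\[
G(w):=\Big\{\frac1L\sum_{l=1}^L(\osc_{R_l}w)^2\Big\}^{1/2}\ge c_0 .
\]
For $p=1$ there is a single cube.
\end{lemma}

\section{Contraction rates under the two projections}

\subsection{Model and notation}

We observe
\begin{equation}\label{eq-model}
y_i=F_0(x_i)+\sigma\xi_i,\qquad1\le i\le n,
\end{equation}
where the $x_i$ are uniform on $[0,1]^p$, the $\xi_i$ are standard normal, and all are independent. The function $F_0\in\M$ is bounded and $\sigma>0$ is known. The Hellinger affinity between the laws of one observation under $F$ and $F_0$ is $\int\exp\{-(F-F_0)^2/(8\sigma^2)\}dx$, so $d$ is equivalent to the Hellinger distance.

Let $W$ be the centred Gaussian process on $\R^p$ with covariance $\exp(-|s-t|^2)$, and put $W^a(x)=W(ax)$. Let $A$ be independent of $W$, with $A^p$ Gamma distributed. The prior $W^A$ is due to van der Vaart \& van Zanten (2009), and for $p=1$ it is the one in the rate results of Lin \& Dunson (2014).

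Let $\Pi$ be the law of $P_{W^A}$, and let $\Pi_n$ be the posterior under the prior $\Pi$. Let $\widetilde\Pi_n$ be the law of $P_w$ when $w$ is drawn from the posterior under the unconstrained prior $W^A$. We say that $\Pi_n$ has \emph{exact exponent} $\rho$ at $F_0$ if, for some $b<\infty$,
\begin{equation}\label{eq-exact}
E\,\Pi_n\big\{F:\ n^{-\rho}(\log n)^{-b}\le d(F,F_0)\le n^{-\rho}(\log n)^{b}\big\}\to1,
\end{equation}
and likewise for $\widetilde\Pi_n$. The expectation is taken under \eqref{eq-model}.

\subsection{Projecting the prior}

Put
\[
q=\min(p,3),\qquad\rho_p=\frac{3}{4q+6}.
\]

\begin{theorem}\label{th-prior}
The posterior $\Pi_n$ has exact exponent $\rho_p$ at $F_0$ in each of the following cases:
\begin{itemize}
\item[(1)] $p\le3$ and $F_0$ is a regular jump function;
\item[(2)] $p\ge3$ and $F_0$ is a staircase.
\end{itemize}
\end{theorem}

Heuristically, an oscillation of height $M$ and bandwidth $a$ narrows the transition to width $\epsilon^2=1/(aM)$. On the scale of log prior probability it costs $M^2a^{p-1}=\epsilon^{-4}a^{p-3}$, and the bandwidth itself costs $a^p$. For $p<3$ the sum is smallest at $a\asymp\epsilon^{-4/3}$. For $p>3$ it is smallest for a very smooth and very tall path, and the dimension drops out.

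The next theorem shows that the limit $\rho_p$ is not caused by the Gamma distribution or by the squared exponential kernel. It also needs no regularity away from the jump.

\begin{theorem}\label{th-any}
Replace $W$ by any centred stationary Gaussian process on $\R^p$ with a spectral density bounded by $C(1+|\lambda|)^{-2p-2}$. Replace $A$ by any positive random variable, independent of $W$. Neither law may depend on $n$. If $F_0\in\M$ is bounded and has an oblique jump, then
\begin{equation}\label{eq-mass}
\Pi\{F:d(F,F_0)\le\epsilon\}\le\exp(-c\,\epsilon^{-4q/3})
\end{equation}
for all small $\epsilon$, and
\begin{equation}\label{eq-risk}
\limsup_{n\to\infty}\ n^{2\rho_p}\,E\int\|F-F_0\|_2^2\,\Pi_n(dF)>0 .
\end{equation}
\end{theorem}

\begin{remark}
The marginal variance of the process is fixed, as in the theory of Lin \& Dunson (2014). Their computations also put a prior on it, and we do not treat that case. Nor do we treat surfaces whose only jumps are parallel to a coordinate axis. For $p\ge4$ and a regular jump function that is not a staircase, our proof gives the upper bound in \eqref{eq-exact} with $\rho=3/(4p+6)$, but it does not identify the exact exponent.
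\end{remark}

\subsection{Projecting the posterior}

The paths in Lemma \ref{lem-sharpen} fit the data badly until they are projected. The unconstrained posterior therefore avoids them, and projecting it afterwards cannot recover the gain.

\begin{theorem}\label{th-post}
For every $p\ge1$, the projected posterior $\widetilde\Pi_n$ has exact exponent $1/(2p+2)$ at every bounded $F_0\in\M$ with an oblique jump.
\end{theorem}

Table \ref{tab} compares the two procedures. Its first column applies to the step function in the simulations of Lin \& Dunson (2014), rescaled to $[0,1]$.

\begin{table}[ht]
\caption{Exact exponents at a staircase. A larger exponent means faster contraction.}
\label{tab}
\begin{tabular}{|l|cccc|}
\hline
 & $p=1$ & $p=2$ & $p=3$ & $p\ge4$\\
\hline
Projected prior & $3/10$ & $3/14$ & $1/6$ & $1/6$\\
Projected posterior & $1/4$ & $1/6$ & $1/8$ & $1/(2p+2)$\\
\hline
\end{tabular}
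\end{table}

\subsection{Continuous curves}

We now return to the H\"older classes of Lin \& Dunson (2014). For $0<\alpha<1$, form the Cantor set obtained from $[0,1]$ by repeatedly keeping the two end subintervals of relative length $2^{-1/\alpha}$. Let $F_\alpha$ be the distribution function of its natural probability measure. This Cantor function is monotone and $\alpha$-H\"older.

\begin{theorem}\label{th-holder}
Let $p=1$, $0<\alpha<1$ and $\rho=(1+\alpha)/(4+2\alpha)$.
\begin{itemize}
\item[(1)] At every monotone $F_0\in C^\alpha[0,1]$, both $\Pi_n$ and $\widetilde\Pi_n$ satisfy the upper bound in \eqref{eq-exact}.
\item[(2)] At $F_0=F_\alpha$, both have exact exponent $\rho$.
\end{itemize}
\end{theorem}

Part (1) combines the usual theory with a standard interpolation between H\"older continuity and bounded variation; the main point is part (2). Since $\alpha/(2\alpha+1)<\rho<1/3$, the earlier exponent is not sharp, and neither procedure reaches the rate of isotonic least squares. Also $\rho<3/10$ when $\alpha<1/2$. The projected prior thus learns these continuous curves more slowly than any piecewise Lipschitz curve with a jump.

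\appendix
\section{Proofs}

\subsection*{Properties of the projection}

\begin{proof}[Proof of Lemma \ref{lem-dual}]
Let $w=F_0+\partial_1D$. Property (1) gives $\|P_w-F_0\|_2^2\le\langle\partial_1D,P_w-F_0\rangle$. For bounded $F\in\M$, integration by parts in $x_1$ gives
\[
\langle\partial_1D,F\rangle=-\int\!\!\int D(x_1,x')\,F(dx_1,x')\,dx'\le0 .
\]
By truncation, $\langle\partial_1D,F\rangle\le0$ for all $F\in\M$. Apply the inequality to $P_w$ and the identity to $F_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-sharpen}]
Write $H=1_{(0,\infty)}$ and $t_j(x)=x_1-\gamma_j(x')$.

(1) Put $M=a^{1/2}$. We first construct a profile in one variable. Let $k$ be an even Schwartz probability density on $\R$, of bandwidth $1$ and with $k\le k(0)$. One may take a multiple of $\psi^2*\psi^2$, where $\psi\ne0$ is real, even, Schwartz and of bandwidth $1/2$. Define
\[
B_0(t)=\int(t-s)_+k(s)\,ds-t_+=\int_{|t|}^\infty(s-|t|)k(s)\,ds .
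\]
Then $B_0\ge0$, $B_0'=H*k-H$ and $B_0(t)\ge B_0(0)-|t|/2$. Let
\[
B(t)=B_0(t)+\Big\{Mt^2+\frac1{16M}-B_0(0)\Big\}\frac{k(t)}{k(0)} .
\]
Since $B_0\ge B_0k/k(0)$, we have
\begin{equation}\label{eq-B}
B(t)\ge\Big(Mt^2-\frac{|t|}2+\frac1{16M}\Big)\frac{k(t)}{k(0)}\ge0,\qquad B(0)=\frac1{16M}.
\end{equation}
The function $g=H+B'=H*k+(B-B_0)'$ is smooth and has bandwidth $1$. Moreover
\begin{equation}\label{eq-decay}
|B(t)|+|B'(t)|+|g'(t)|\le CM(1+|t|)^{-2}.
\end{equation}

Next we replace each jump by this profile. Regard $f$ and the $c_j$ as functions on the cube, and extend them to compactly supported Lipschitz functions on $\R^p$. Extend the $\gamma_j$ with bounded first and second derivatives. Put
\[
w=f+\sum_jc_j\,g(at_j).
\]
By \eqref{eq-decay}, $\|w\|^2_{L^2(\R^p)}\le C(1+M^2/a)\le C$. Let $\chi:[0,1]\to[0,1]$ be smooth, zero at the endpoints, and one on a neighbourhood of all the sets $\gamma_j([0,1]^{p-1})$. On the cube let
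\[
D(x)=a^{-1}\chi(x_1)\sum_jc_j(x')B\{at_j(x)\}\ge0 .
\]
The $t_j$ are bounded away from zero where $\chi\ne1$, so $\|w-F_0-\partial_1D\|_\infty\le CMa^{-2}$. The measure $F_0(dx_1,x')$ consists of a bounded density and bounded atoms at the points $\gamma_j(x')$. By \eqref{eq-B} and \eqref{eq-decay},
\[
\int D\,F_0(dx_1,x')\le C\Big(\frac M{a^2}+\frac1{aM}\Big)\le Ca^{-3/2}.
\]
Lemma \ref{lem-dual} and property (2) give $\|P_w-F_0\|_2\le Ca^{-3/4}$.

It remains to limit the bandwidth. Let $\varphi$ be a real Schwartz function whose Fourier transform has compact support and equals one near the ball of radius $\max_j\sup|\nabla t_j|$. Put $\varphi_a=a^p\varphi(a\,\cdot)$ and $h=w*\varphi_a$. Then $h$ has bandwidth $Ca$ and $\|h\|_{L^2(\R^p)}\le C$. For fixed $x$, the function
\[
u\mapsto c_j(x)\,g[a\{t_j(x)-\nabla t_j(x)\cdot u\}]
\]
is bounded and has bandwidth $a|\nabla t_j(x)|$. Its integral against $\varphi_a$ is therefore its value at $u=0$. By Taylor's formula and \eqref{eq-decay}, it differs from $c_j(x-u)g\{at_j(x-u)\}$ by at most
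\[
C|u|+CM(|u|+a|u|^2)(1+a|u|)^2\{1+a|t_j(x)|\}^{-2}.
\]
Integrating against $|\varphi_a|$, and using that $f$ is Lipschitz, we obtain
\[
|h-w|\le Ca^{-1}\Big\{1+M\sum_j(1+a|t_j|)^{-2}\Big\}.
\]
Hence $\|h-w\|_2\le Ca^{-1}$, and (1) follows from property (2).

(2) We use the Gevrey class of order two. It contains cutoff functions and is closed under products, derivatives and composition with real analytic maps. Its compactly supported members have Fourier transforms bounded by $C\exp(-c|\lambda|^{1/2})$ (Rodino, 1993, Chapter 1).

Choose $\tau>0$ so that the gaps between $0,\gamma_1,\dots,\gamma_J,1$ always exceed $2\tau$. Take Gevrey functions $\theta,\chi:\R\to[0,1]$ with $\theta=H$ outside $[-\tau,\tau]$, $\chi=1$ on $[-\tau,\tau]$ and $\chi=0$ outside $[-2\tau,2\tau]$. Since $|t|\le Mt^2+1/(4M)$, the function
\[
B(t)=t\theta(t)-t_++\chi(t)\{Mt^2+1/(4M)\}
\]
is nonnegative. It is supported in $[-2\tau,2\tau]$, and $B(0)=1/(4M)$. With $D=\sum_jc_jB(t_j)$ and $w=F_0+\partial_1D$, Lemma \ref{lem-dual} gives $\|P_w-F_0\|_2^2\le C/M$.

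The derivative of $-t_+$ cancels the jumps of $F_0$. Thus $w=Mu_1+u_2+M^{-1}u_3$ on the cube, where the $u_i$ are Gevrey functions not depending on $M$. Multiplying by a cutoff, we may take them compactly supported in $\R^p$. Obtain $h$ by restricting the Fourier transform of $w$ to $|\lambda|\le C(\log M)^2$. For $C$ large, $\|h-w\|_2\le1/M$, which proves (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-steep}]
After shrinking $N$, all partial derivatives of $t$ lie in $[\mu,1/\mu]$ for some $\mu>0$. By the implicit function theorem, $\{t=0\}$ contains a graph over a closed cube in the variable $x'$. Fix $\Lambda>3+3p/\mu^2$. Let the $z_l$ be the points of this graph that lie over a lattice of mesh $3\Lambda\delta$. For small $\delta$ the cubes $R_l$ are disjoint subsets of $N$, and $L\ge c\delta^{1-p}$.

Let $\Delta=(b_+-b_-)/3$, $b_1=b_-+\Delta$, $b_2=b_+-\Delta$ and $F=P_w$. Call $R_l$ good if
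\[
\int_{R_l}\min\{1,(F-F_0)^2\}<\min(1,\Delta^2)\,\delta^p .
\]
At most $\delta^{1-p}/\{C_0\min(1,\Delta^2)\}$ cubes are not good. So at least half are good if $C_0$ is large. Let $R$ be a good cube with centre $z$. Every subcube of side $\delta$ on which $t>0$ almost everywhere contains a point where $F>b_2$. Every such subcube on which $t<0$ contains a point where $F<b_1$.

Let $U$ be the set of $x$ with $x_i\le z_i+2\delta$ for all $i$, and let $S=U\cap\{F>b_2\}$. Using the subcube $z+[0,\delta]^p$ and monotonicity, we get $S\supset z+[\delta,2\delta]^p$, so $S$ has positive measure. Next fix $i$, and let $e_i$ be the $i$th unit vector. By the choice of $\Lambda$, we have $t<0$ on the subcube $z+[2\delta,3\delta]^p-\Lambda\delta e_i$. This subcube therefore contains a point where $F<b_1$. That point dominates every $x\in U$ with $x_i\le z_i+(2-\Lambda)\delta$, so no such $x$ lies in $S$. Hence $S\subset R$.

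The function equal to $\min(F,b_2)$ on $U$ and to $F$ elsewhere is monotone. Property (1) applied to it gives
\[
\int_S(w-F)(F-b_2)\ge0 .
\]
Thus $w\ge F>b_2$ somewhere in $S\subset R$. Reversing all orders shows that $w<b_1$ somewhere in $R$. So $\osc_Rw\ge\Delta$ on every good cube, and $G(w)\ge\Delta/\sqrt2$.
\end{proof}

\subsection*{The lower bound for an arbitrary length scale}

Write
\[
\ell_i(F)=\frac{\xi_i(F-F_0)(x_i)}{\sigma}-\frac{(F-F_0)^2(x_i)}{2\sigma^2},
\qquad\mathcal L_n(F)=\exp\sum_{i=1}^n\ell_i(F),
\]
so that $\mathcal L_n$ is the likelihood ratio.

\begin{proof}[Proof of Theorem \ref{th-any}]
We prove \eqref{eq-mass} conditionally on $A=a$, uniformly in $a>0$. The assumption on the spectral density implies that $W$ has $C^1$ paths, and that its reproducing kernel Hilbert space $\mathbb H$ embeds continuously in the Sobolev space $H^{p+1}(\R^p)$. We use Gaussian concentration (Bogachev, 1998, Chapter 4) in the following form. If $\Psi$ is continuous on $C[0,1]^p$ and $|\Psi\{w+v(a\,\cdot)\}-\Psi(w)|\le s\|v\|_{\mathbb H}$ for all $w$ and $v$, then
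\begin{equation}\label{eq-borell}
\pr\{\Psi(W^a)\ge E\Psi(W^a)+u\}\le\exp\{-u^2/(2s^2)\},\qquad u>0 .
\end{equation}
Let $\delta$ and the seminorm $G$ be as in Lemma \ref{lem-steep}.

Suppose first that $a\le\delta^{-2/3}$, and put $\bar a=\max(a,1)$. For a $C^1$ function $v$,
\[
\osc_{R_l}v(a\,\cdot)\le Ca\delta\sup_{aR_l}|\nabla v| .
\]
The cubes $aR_l$ have side at most one when $\delta$ is small. Stationarity then gives $EG(W^a)\le Ca\delta\le C\delta^{1/3}$. By the Sobolev inequality,
\[
\sum_{j\in\mathbb Z^p}\ \sup_{j+[-2,2]^p}|\nabla v|^2\le C\|v\|_{\mathbb H}^2 .
\]
Any unit cube contains at most a fraction $C\bar a^{1-p}$ of the points $az_l$. Therefore $G\{v(a\,\cdot)\}^2\le C\delta^2\bar a^{3-p}\|v\|_{\mathbb H}^2$. Lemma \ref{lem-steep} and \eqref{eq-borell} yield
\[
\pr\{d(P_{W^a},F_0)\le\epsilon\}\le\exp(-c\delta^{-2}\bar a^{p-3})\le\exp(-c\delta^{-2q/3}).
\]

Suppose next that $a>\delta^{-2/3}$. If $d(P_w,F_0)\le\epsilon$ and $\epsilon$ is small, then $\|P_w\|_2\ge d(F_0,0)/2>0$. The functional $\Psi(w)=\|P_w\|_2$ satisfies the condition of \eqref{eq-borell} with $s=Ca^{-p/2}$. We claim that $E\Psi(W^a)\to0$ as $a\to\infty$. On compact subsets of the open cube, the functions $F\in\M$ with $\|F\|_2\le1$ are uniformly bounded and of uniformly bounded variation. Being also bounded in $L^2$, they form a precompact subset of $L^{4/3}$. Choose among them a finite $\eta$-net $\{F_j\}$ for that norm. By property (1) and the boundedness of the spectral density,
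\[
E\Psi(W^a)\le\eta E\|W^a\|_4+\sum_jE|\langle W^a,F_j\rangle|\le C\eta+C_\eta a^{-p/2},
\]
which proves the claim. Now \eqref{eq-borell} gives
\[
\pr\{d(P_{W^a},F_0)\le\epsilon\}\le\exp(-ca^p)\le\exp(-c\delta^{-2q/3}).
\]
Since $\delta=C_0\epsilon^2$, this proves \eqref{eq-mass}.

For \eqref{eq-risk}, let $\mathcal R_n=E\int\|F-F_0\|_2^2\,\Pi_n(dF)$ and $Z_n=\int\mathcal L_n\,d\Pi$. Let $I_n$ be the expected Kullback--Leibler divergence of $\Pi_n$ from $\Pi$. By exchangeability,
\[
I_n=nE\int\ell_n\,d\Pi_n-E\log Z_n .
\]
These quantities are finite. Indeed $\ell_n\le\xi_n^2/2$, and Jensen's inequality gives $-E\log Z_n\le n\mathcal R_0/(2\sigma^2)$. So $I_n<\infty$, and then $\mathcal R_n<\infty$ by the entropy inequality, because $\int\exp(c\|F\|_2^2)\,d\Pi<\infty$. We show that
\begin{equation}\label{eq-info}
I_n\le Cn\mathcal R_{n-1}+C\sum_{i=0}^{n-1}\mathcal R_i .
\end{equation}
As in Barron (1999), the identity $Z_{i+1}/Z_i=\int e^{\ell_{i+1}}d\Pi_i$ and Jensen's inequality give $-E\log Z_n\le\sum_{i<n}\mathcal R_i/(2\sigma^2)$.

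For the other term, condition on $x_n$ and the first $n-1$ observations. Let $\nu$ be the law of $(F-F_0)(x_n)/\sigma$ under $\Pi_{n-1}$, and put $v=\int t^2d\nu$ and $\xi=\xi_n$. Under $\Pi_n$ this law becomes $\nu_\xi(dt)=e^{\xi t-t^2/2}\nu(dt)/\kappa(\xi)$, where $\kappa(\xi)$ is the normalizing constant. The density of $\nu_\xi$ with respect to $\nu$ is a decreasing function of $(t-\xi)^2$, so
\begin{equation}\label{eq-tilt}
\int t^2d\nu_\xi\le2\xi^2+2\int(t-\xi)^2d\nu\le6\xi^2+4v .
\end{equation}
The derivative in $\xi$ of the mean of $\nu_\xi$ is its variance. Gaussian integration by parts therefore gives
\[
E_\xi\int(\xi t-t^2/2)\,d\nu_\xi\le E_\xi\int t^2d\nu_\xi .
\]
If $v\ge1$, the right side is at most $10v$ by \eqref{eq-tilt}. If $v<1$, the event $\{v\xi^2>1\}$ contributes at most $6vE\xi^4+4v$, again by \eqref{eq-tilt}. On its complement, Jensen's inequality gives $\kappa(\xi)\ge e^{-3/2}$. Since $Ee^{\xi t-t^2/2}=1$, the complement contributes at most $e^{3/2}v$. As $Ev=\mathcal R_{n-1}/\sigma^2$, we obtain \eqref{eq-info}.

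Suppose now that $\mathcal R_n=o(n^{-2\rho_p})$. Then \eqref{eq-info} gives $I_n=o(n^{1-2\rho_p})$. On the other hand, the set $U_n=\{F:d(F,F_0)\le n^{-\rho_p}\}$ has $E\Pi_n(U_n)\to1$ by Markov's inequality. By \eqref{eq-mass}, for large $n$,
\[
I_n\ge E\Pi_n(U_n)\log\frac1{\Pi(U_n)}-\log2\ge cn^{4q\rho_p/3}=cn^{1-2\rho_p}.
\]
This contradiction proves \eqref{eq-risk}.
\end{proof}

\subsection*{Two lemmas on the rescaled process}

From here on, $W$ and $A$ are as in \S3.1. Let $m=\lceil\log n\rceil$. Divide $[0,1]^p$ into $K^p$ equal cubes, called cells. Let $V_K$ be the space of functions that are polynomials of degree at most $m$ on each cell. Expansion in Legendre polynomials and Markov's polynomial inequality give, for $Q\in V_K$ and a cell $S$,
\begin{equation}\label{eq-poly}
\sup_S|Q|^2\le(m+1)^{2p}K^p\int_SQ^2,\qquad\sup_S|\nabla Q|\le CKm^2\sup_S|Q| .
\end{equation}
For a sufficiently large constant $C_1$, put
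\[
\mathcal B_K=\Big\{w\in C[0,1]^p:\ \|w\|_\infty\le C_1n^{1/2},\ \min_{Q\in V_K}\|w-Q\|_\infty\le n^{-2}\Big\}.
\]

\begin{lemma}\label{lem-gp}
\begin{itemize}
\item[(1)] If $h\in L^2(\R^p)$ is real and has bandwidth $a\ge1$, then for all small $\eta$,
\[
-\log\pr(\|W^A-h\|_\infty\le\eta)\le Ca^p\big[\|h\|_{L^2(\R^p)}^2+\{\log(a/\eta)\}^{p+1}\big].
\]
\item[(2)] If $n$ is large and $K^p\le n$, then $\pr(W^A\notin\mathcal B_K)\le C\exp(-cK^p)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) For $b\in[a,2a]$, the squared norm of $h$ in the reproducing kernel Hilbert space of $W^b$ is at most $Cb^p\int|\hat h|^2e^{|\lambda|^2/(4b^2)}d\lambda\le Ca^p\|h\|^2_{L^2(\R^p)}$. By the Cameron--Martin formula, shifting a centred ball by $h$ reduces its log probability by at most half this amount. Lemma 4.6 of van der Vaart \& van Zanten (2009) states that
\[
-\log\pr(\|W^b\|_\infty\le\eta)\le Cb^p\{\log(b/\eta)\}^{p+1}
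\]
for $b\ge1$ and $\eta$ below a fixed constant. Finally $\pr(a\le A\le2a)\ge\exp(-Ca^p)$.

(2) We have $\pr(A>K)\le C\exp(-cK^p)$. Given $A=a\le K$, expand the entire function $W^a$ in a Taylor series at the centre of each cell. For a multi-index $\beta$, the variance of $\partial^\beta W$ is $\prod_i(2\beta_i)!/\beta_i!\le4^{|\beta|}\beta!$. The term of index $\beta$ is thus bounded on the cell by $|Z_\beta|/(\beta!)^{1/2}$, with $Z_\beta$ standard normal. Outside an event of probability $Ce^{-n}$, we have $|Z_\beta|\le2^{|\beta|+1}n^{1/2}$ for all $\beta$ and all cells. The series is then bounded by $C_1n^{1/2}$. Its terms of degree above $m$ sum to at most
\[
2n^{1/2}e^{-3m}\sum_\beta\frac{(2e^3)^{|\beta|}}{(\beta!)^{1/2}}\le Cn^{-5/2}.\qedhere
\]
\end{proof}

The next lemma follows the method of Ghosal et al. (2000). The use of part (1) for lower bounds is taken from Castillo (2008). Let $T$ be either the identity or the map $w\mapsto P_w$. Consider the posterior of $w$ under the prior $W^A$ and the likelihood $\mathcal L_n(Tw)$. Call a sequence of sets \emph{negligible} if their expected posterior probabilities tend to zero.

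\begin{lemma}\label{lem-post}
Let $\epsilon_n=n^{-\rho}(\log n)^b$ with $0<\rho<1/2$, and suppose that for large $n$
\begin{equation}\label{eq-prior}
\pr(\|TW^A-F_0\|_2\le\epsilon_n)\ge\exp(-n\epsilon_n^2).
\end{equation}
Put $K=\lceil\{n\epsilon_n^2(\log n)^2\}^{1/p}\rceil$ and $r_n=\epsilon_n(\log n)^{p+2}$. The following are negligible:
\begin{itemize}
\item[(1)] any sets of prior probability at most $\exp(-3n\epsilon_n^2\log n)$, and in particular the complement of $\mathcal B_K$;
\item[(2)] the sets $\{w:d(Tw,F_0)>r_n\}$;
\item[(3)] if $T$ is the identity, the sets $\{w:\|w-F_0\|_2>Cr_n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Average $\log\mathcal L_n(Tw)$ over the prior conditioned on the event in \eqref{eq-prior}. This average has expected absolute value at most $Cn\epsilon_n^2$. By the inequalities of Jensen and Markov, the denominator in Bayes' formula exceeds $\exp(-2n\epsilon_n^2\log n)$ with probability tending to one. Since $E\mathcal L_n=1$, part (1) follows, using Lemma \ref{lem-gp}(2) for $\mathcal B_K$.

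The set $\mathcal B_K$ contains a $5n^{-2}$-net in the supremum norm whose log cardinality is at most $CK^pm^p\log n=o(nr_n^2)$. With probability tending to one, $\max_i|y_i|\le n^{1/2}$. On this event, by property (2), replacing $w\in\mathcal B_K$ by its nearest net point changes $\log\mathcal L_n(Tw)$ by at most one. For each $F$,
\[
E\mathcal L_n(F)^{1/2}\le\exp\{-cn\,d(F,F_0)^2\}.
\]
Apply Markov's inequality and a union bound over the net. With probability tending to one, $\mathcal L_n(Tw)\le\exp(-cnr_n^2)$ for all $w\in\mathcal B_K$ with $d(Tw,F_0)>r_n$. Comparison with the denominator proves (2).

Let $\|\cdot\|_n$ be the empirical $L^2$ norm. Conditionally on the design, $E\mathcal L_n(F)^{1/2}=\exp\{-n\|F-F_0\|_n^2/(8\sigma^2)\}$. When $T$ is the identity, the same argument therefore shows that $\{w:\|w-F_0\|_n>r_n\}$ is negligible.

To compare norms we use Theorem 1 of Cohen et al. (2013). If a space $V$ satisfies $\|Q\|_\infty^2\le\kappa\|Q\|_2^2$ for all $Q\in V$, then $\|Q\|_2\le2\|Q\|_n$ throughout $V$ with probability at least $1-2\dim(V)\exp(-cn/\kappa)$. By \eqref{eq-poly}, this probability tends to one for $V=V_K$. By \eqref{eq-prior} and Lemma \ref{lem-gp}(2), there is a nonrandom $Q_0\in V_K$ with $\|Q_0-F_0\|_2\le2\epsilon_n$. With probability tending to one, $\|Q_0-F_0\|_n\le r_n$. If $w\in\mathcal B_K$ has approximant $Q$ and $\|w-F_0\|_n\le r_n$, it follows that $\|Q-Q_0\|_2\le2\|Q-Q_0\|_n\le6r_n$. This proves (3).
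\end{proof}

\subsection*{The exact exponents}

\begin{proof}[Proof of Theorem \ref{th-prior}]
In case (1), take $h$ from Lemma \ref{lem-sharpen}(1) with $a=C\epsilon^{-4/3}$. In case (2), take $h$ from Lemma \ref{lem-sharpen}(2) with $M=C\epsilon^{-2}$. In both cases $\|P_h-F_0\|_2\le\epsilon/2$. Lemma \ref{lem-gp}(1) and property (2) give
\[
-\log\Pi\{F:\|F-F_0\|_2\le\epsilon\}\le C\epsilon^{-4q/3}\{\log(1/\epsilon)\}^{2p}
\]
for small $\epsilon$. Since $4q\rho_p/3=1-2\rho_p$, condition \eqref{eq-prior} holds with $Tw=P_w$, $\rho=\rho_p$ and $b$ large. Lemma \ref{lem-post}(2) gives the upper bound.

For $b'$ large, \eqref{eq-mass} shows that $\{F:d(F,F_0)\le n^{-\rho_p}(\log n)^{-b'}\}$ has prior probability at most $\exp(-3n\epsilon_n^2\log n)$. Lemma \ref{lem-post}(1) gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-post}]
Extend $F_0$ by zero. It is bounded and has uniformly bounded variation on lines parallel to the axes, so $\|F_0(\cdot+u)-F_0\|^2_{L^2(\R^p)}\le C|u|$. With $\varphi_a$ as above, $h=F_0*\varphi_a$ has bandwidth $Ca$, bounded norm in $L^2(\R^p)$, and $\|h-F_0\|_2\le Ca^{-1/2}$. By Lemma \ref{lem-gp}(1), condition \eqref{eq-prior} holds with $T$ the identity, $\rho=1/(2p+2)$ and $b$ large. By Lemma \ref{lem-post}, the unconstrained posterior concentrates on the functions $w\in\mathcal B_K$ with $\|w-F_0\|_2\le Cr_n$. Property (2) gives the upper bound.

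Here $K$ equals $n^{1/(p+1)}$ up to logarithmic factors, and $Kr_n^2$ is at most a power of $\log n$. Apply Lemma \ref{lem-steep} with $\epsilon=K^{-1/2}(\log n)^{-b'}$, so that $\delta K=C_0(\log n)^{-2b'}$. Let $w$ be as above, with approximant $Q\in V_K$. For large $n$ each $R_l$ meets at most $2^p$ cells. By \eqref{eq-poly} and the boundedness of $F_0$,
\[
(\osc_{R_l}w)^2\le Cn^{-4}+C(\delta K)^2m^{2p+4}\sum_{S:\,S\cap R_l\ne\emptyset}\Big\{1+K^p\int_S(Q-F_0)^2\Big\}.
\]
Each cell meets at most a fraction $CK^{1-p}$ of the $R_l$. Averaging over $l$ gives
\[
G(w)^2\le Cn^{-4}+C(\delta K)^2m^{2p+4}(1+Kr_n^2).
\]
The right side tends to zero if $b'$ is large. By Lemma \ref{lem-steep}, all these $w$ satisfy $d(P_w,F_0)>\epsilon$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-holder}]
(1) Extend $F_0$ to a compactly supported $\alpha$-H\"older function of bounded variation. Its increment $F_0(\cdot+u)-F_0$ has supremum norm at most $C|u|^\alpha$ and $L^1$ norm at most $C|u|$. Hence $\|F_0*\varphi_a-F_0\|_2\le Ca^{-(1+\alpha)/2}$. By Lemma \ref{lem-gp}(1) and property (2), condition \eqref{eq-prior} holds for both choices of $T$, with the stated $\rho$ and $b$ large. Parts (2) and (3) of Lemma \ref{lem-post} give the upper bounds.

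(2) Both posteriors of $w$ concentrate on $\mathcal B_K$, where $K$ equals $n^{1/(2+\alpha)}$ up to logarithmic factors. By property (2), it suffices to prove
\begin{equation}\label{eq-cantor}
d(P_Q,F_\alpha)^2\ge cm^{-C}K^{-1-\alpha}\qquad\text{for all }Q\in V_K .
\end{equation}

We first count the pieces of $P_Q$. Split each cell into at most $m$ intervals on which $Q$ is monotone. Let $\bar Q(x)=\int_0^xQ$. The greatest convex minorant of $\bar Q$ is affine on each component of the set where it lies strictly below $\bar Q$. On an interval where $\bar Q$ is concave, the minorant is therefore affine: if there is an interior contact point, the nonnegative concave difference vanishes throughout. On an interval where $\bar Q$ is convex, the contact set is connected, since $\bar Q$ cannot lie above a chord. There $P_Q$ is constant, then equal to $Q$, then constant, with some of these parts possibly empty. Thus $P_Q$ has at most $3m$ polynomial pieces in each cell, all of degree at most $m$.

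Next let $r=2^{-1/\alpha}<1/2$. Level $l$ of the Cantor construction has $2^l$ intervals of length $r^l$. On each, $F_\alpha$ is an affine copy of itself and rises by $2^{-l}$. They are separated by $2^l-1$ gaps of length at least $(1-2r)r^{l-1}$, on which $F_\alpha$ is constant. Take the least $l$ with $2^l\ge m+2$, and put $\eta=(1-2r)r^{l-1}/9\ge cm^{-1/\alpha}$. We claim that for every polynomial $u$ of degree at most $m$,
\begin{equation}\label{eq-one}
\mathrm{Leb}\{x\in[0,1]:|u(x)-F_\alpha(x)|\ge\eta\}\ge\eta .
\end{equation}
Otherwise each gap contains, within $\eta$ of each of its ends, a point where $|u-F_\alpha|<\eta$. Between the two points of one gap, the chord slope of $u$ is less than one. Between neighbouring points of consecutive gaps it is at least $(2^{-l}-2\eta)/(r^l+2\eta)$. This exceeds one, because $2^{-l}-r^l\ge9\eta/2$. So $u'-1$ changes sign at least $2^{l+1}-4\ge m$ times, which is impossible.

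Finally take the least $j$ with $r^j\le1/K$ and the least $i$ with $2^i\ge12m$. Each interval of level $j$ contains at most $6m$ breakpoints of $P_Q$ in its interior. Hence $P_Q$ is a single polynomial on at least half of the intervals of level $i+j$. Rescaling \eqref{eq-one} to each of them gives
\[
d(P_Q,F_\alpha)^2\ge2^{i+j-1}\cdot r^{i+j}\eta\cdot(2^{-i-j}\eta)^2=\tfrac12\eta^3r^{(1+\alpha)(i+j)} .
\]
Since $r^j\ge r/K$ and $r^i\ge cm^{-1/\alpha}$, this proves \eqref{eq-cantor}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aw} Agapiou, S. \& Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30, 878--910.

\bibitem{ast} Astfalck, L., Sen, D., Patra, S., Cripps, E. \& Dunson, D. (2026). Posterior projection for inference in constrained spaces. arXiv:1812.05741, revised version.

\bibitem{bb} Barlow, R. E. \& Brunk, H. D. (1972). The isotonic regression problem and its dual. \emph{J. Amer. Statist. Assoc.} 67, 140--147.

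\bibitem{bar} Barron, A. R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 27--52. Oxford University Press.

\bibitem{bog} Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

\bibitem{cas} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 1281--1299.

\bibitem{cg} Chakraborty, M. \& Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. \emph{Electron. J. Stat.} 15. arXiv:2008.01244.

\bibitem{cgs} Chatterjee, S., Guntuboyina, A. \& Sen, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. \emph{Ann. Statist.} 43, 1774--1800.

\bibitem{cdl} Cohen, A., Davenport, M. A. \& Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 819--834.

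\bibitem{dcy} Duan, L. L., Cho, S. \& Yin, M. (2026). Relaxation of projected prior with continuous gap shrinkage. arXiv:2605.14936.

\bibitem{ggv} Ghosal, S., Ghosh, J. K. \& van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

\bibitem{grs} Giordano, M., Ray, K. \& Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.

\bibitem{hwcs} Han, Q., Wang, T., Chatterjee, S. \& Samworth, R. J. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47, 2440--2471.

\bibitem{ld} Lin, L. \& Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. \emph{Biometrika} 101, 303--317. We refer to the June 2013 version, arXiv:1306.4041.

\bibitem{rwd} Robertson, T., Wright, F. T. \& Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.

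\bibitem{rod} Rodino, L. (1993). \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific.

\bibitem{vv} van der Vaart, A. W. \& van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.} 37, 2655--2675.

\bibitem{wg} Wang, K. \& Ghosal, S. (2023). Posterior contraction and testing for multivariate isotonic regression. \emph{Electron. J. Stat.} 17. arXiv:2211.12595.

\bibitem{xu} Xu, M., Zhou, H., Hu, Y. \& Duan, L. L. (2024). Bayesian inference using the proximal mapping: uncertainty quantification under varying dimensionality. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2108.04851.

\bibitem{zh} Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Ann. Statist.} 30, 528--555.

\end{thebibliography}

\end{document}
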